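# Fixed points and the demiclosedness principle for uniformly continuous asymptotic pseudocontractions in superreflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou asked for Banach space versions of his Hilbert space theorems on asymptotic pseudocontractions. We prove that every uniformly continuous asymptotic pseudocontraction $T$ of a nonempty bounded closed convex subset of a superreflexive Banach space has a fixed point. Neither convexity nor smoothness of the given norm is needed, and neither is asymptotic regularity of $T$. If the norm has a weak betweenness property, which follows from Opial's condition and also from weak uniform convexity, then $I-T$ is demiclosed at zero. For asymptotically nonexpansive mappings, both statements hold on weakly compact convex sets in every space of nontrivial type. As a consequence, a space has nontrivial type exactly when all spaces finitely representable in it have the weak fixed point property. The proofs rest on a concentration inequality for nonlinear averages of approximate fixed points.

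**MSC:** 47H10; 47H09; 46B07; 46B20.

**Keywords:** demiclosedness principle, asymptotic pseudocontraction, fixed point, superreflexive space, Enflo type

## 1 Introduction

Zhou [1] asked which Banach spaces can replace Hilbert space in his theory of asymptotic pseudocontractions. Wang and Xia [2] gave an answer for spaces with a weakly sequentially continuous duality mapping. This article has three aims.

- The first is to prove that uniformly continuous asymptotic pseudocontractions of bounded closed convex sets have fixed points in every superreflexive space, with its given norm.
- The second is to prove their demiclosedness principle in superreflexive spaces under one condition that contains both uniform convexity and Opial's condition.
- The third is to carry both results, for asymptotically nonexpansive mappings of weakly compact convex sets, to all spaces of nontrivial type.

Goebel and Kirk [3] proved that asymptotically nonexpansive self-mappings of bounded closed convex sets have fixed points in uniformly convex spaces. Schu [4] replaced their Lipschitz bound on $T^n$ by the one-sided bound

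$$\langle T^nx-T^ny,\,j(x-y)\rangle\le k_n\|x-y\|^2,\qquad k_n\to1 .$$

The iterates may now expand distances by a large factor, and the argument of [3] no longer applies. The following two results are our starting point.

**Theorem 1.1** [1] *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space and $T:C\to C$ a uniformly Lipschitzian asymptotic pseudocontraction. Then $I-T$ is demiclosed at zero. If $T$ is also uniformly asymptotically regular, it has a fixed point.*

**Theorem 1.2** [2] *The demiclosedness assertion of Theorem 1.1 holds in reflexive smooth spaces whose normalized duality mapping is weakly sequentially continuous.*

The hypothesis of Theorem 1.2 excludes $L^p[0,1]$ for $p\ne2$, and the convergence theorem of [2] assumes that a fixed point exists.

More is known for smaller classes of mappings. For nonexpansive mappings, demiclosedness is due to Browder [5] in uniformly convex spaces and to Opial [6] under his condition. For asymptotically nonexpansive mappings it holds in uniformly convex spaces [7] and under strengthenings of Opial's condition [8,9].

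As for existence, a recent preprint of OpenAI [10] proves the fixed point property for nonexpansive mappings in all reflexive spaces. For weakly compact convex sets, this has been extended to spaces with the Radon–Nikodým property [11] and to isomorphs of subspaces of $c_0$ [12]. Combined with a theorem of Wiśnicki [13], the result of [10] also covers asymptotically nonexpansive mappings in superreflexive spaces.

These results do not apply to asymptotic pseudocontractions, which we treat in Theorem 3.2. Nor do they cover all spaces of nontrivial type, which may fail reflexivity and the Radon–Nikodým property (see [14]). We treat those spaces in Theorem 3.3. To our knowledge, both parts of that theorem are new even for nonexpansive mappings.

Our method is to average $d$ approximate fixed points, one at a time, in such a way that the result is again an approximate fixed point and each input has influence $O(1/d)$. Nontrivial type forces such an average to be close in norm to its weak limit. Concentration of this kind goes back to Kalton and Randrianarivony [15]. Our version combines a duality argument of Kalton [16] with Enflo type [17]. Compositions of convex combinations of increasingly accurate resolvents appear in [10,12], and high iterates of $T$ are studied in nonstandard hulls in [13]. We also use Bruck's construction of retractions [18]. The proofs do not depend on the theorems of [10–13].

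## 2 Preliminaries

Throughout, $E$ is a real Banach space, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, bounded, closed and convex. Multiplying the norm by a constant changes none of our hypotheses or conclusions, so in the lemmas and proofs we assume $\operatorname{diam}C\le1$.

For $T:C\to C$, let $F(T)$ be the fixed point set and put $\rho(x)=\|x-Tx\|$. An *approximate fixed point sequence* is a sequence in $C$ with $\rho(x_n)\to0$. We say that $I-T$ is *demiclosed at zero* if the weak limit of every weakly convergent approximate fixed point sequence lies in $F(T)$. The space $E$ has the *weak fixed point property* if every nonexpansive self-mapping of a nonempty weakly compact convex subset has a fixed point.

**Definition 2.1** *A mapping $T:C\to C$ is an asymptotic pseudocontraction if there are numbers $k_n\ge1$ with $k_n\to1$ such that, for all $n\ge1$ and $x,y\in C$, some $j\in J(x-y)$ satisfies*

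$$\langle T^nx-T^ny,j\rangle\le k_n\|x-y\|^2 .$$

*It is asymptotically nonexpansive if the stronger inequality $\|T^nx-T^ny\|\le k_n\|x-y\|$ holds. A mapping $S:C\to C$ is a pseudocontraction if, for all $x,y\in C$, some $j\in J(x-y)$ satisfies $\langle Sx-Sy,j\rangle\le\|x-y\|^2$.*

Given a continuous asymptotic pseudocontraction $T$, we fix $c\in C$ and put

$$\varepsilon_n=1-k_n^{-1},\qquad S_nx=k_n^{-1}T^nx+\varepsilon_nc. \tag{1}$$

Then $S_n:C\to C$ is a continuous pseudocontraction and $\|S_nx-T^nx\|\le\varepsilon_n\to0$. If $T$ is asymptotically nonexpansive, then $S_n$ is nonexpansive.

The first lemma is standard.

**Lemma 2.1** *Let $S:C\to C$ be a continuous pseudocontraction and $\lambda>0$. Then*

$$\|y-z\|\le\|y-z+\lambda[(y-Sy)-(z-Sz)]\|\qquad(y,z\in C). \tag{2}$$

*For each $x\in C$, the equation $y+\lambda(y-Sy)=x$ has a unique solution $y=R_\lambda x$ in $C$. The resolvent $R_\lambda$ is nonexpansive, and*

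$$\|R_\lambda x-SR_\lambda x\|\le1/\lambda,\qquad \|R_\lambda x-x\|\le\lambda\|x-Sx\|. \tag{3}$$

*Finite convex combinations of continuous pseudocontractions of $C$ are pseudocontractions.*

*Proof.* Inequality (2) follows by pairing the vector on the right with the functional in the definition. The mapping $y\mapsto(x+\lambda Sy)/(1+\lambda)$ is a continuous strong pseudocontraction of $C$ into itself, so it has a unique fixed point by Deimling's theorem [19]. Nonexpansiveness and (3) follow from (2) and the equation.

Now take any $j\in J(x-y)$. Since $\langle R_\lambda x-R_\lambda y,j\rangle\le\langle x-y,j\rangle$, the equation gives

$$\langle (S-I)R_\lambda x-(S-I)R_\lambda y,\,j\rangle\le0 .$$

Letting $\lambda\to0$ shows that the defining inequality holds for every $j\in J(x-y)$. In this form it passes to convex combinations. ∎

A space has *nontrivial type* if it has Rademacher type $p$ for some $p\in(1,2]$. By a theorem of Pisier, this holds exactly when $\ell_1$ is not finitely representable in it. A space is *superreflexive* if every space finitely representable in it is reflexive. Superreflexive spaces have nontrivial type, and their ultrapowers are superreflexive. We refer to [14] for these facts.

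**Lemma 2.2** [17] *If $E$ has type $p\in(1,2]$, there is a constant $\tau$ such that, for all $d\ge1$ and $g:\{-1,1\}^d\to E$,*

$$\mathbb E\|g(\theta)-g(-\theta)\|^p\le\tau^p\sum_{i=1}^d\mathbb E\|g(\theta)-g(\theta^{(i)})\|^p .$$

*Here $\theta$ is uniformly distributed, and $\theta^{(i)}$ is $\theta$ with its $i$th sign reversed.*

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a function $g$ from $\mathbb N^d$ into a compact Hausdorff space, write

$$\operatorname{Lim}g=\lim_{n_1,\mathcal U}\cdots\lim_{n_d,\mathcal U}g(n_1,\dots,n_d),$$

where the limit in $n_d$ is taken first. This is the limit along an ultrafilter $\mathcal U^d$ on $\mathbb N^d$, and "almost all" refers to that ultrafilter. Inserting variables on which $g$ does not depend leaves the limit unchanged. For bounded $m:\mathbb N^d\to E$ and $1\le i\le d$, put

$$\Delta_i(m)=\operatorname{Lim}\big\|m(n_1,\dots,\widehat{n_i},\dots,n_{d+1})-m(n_1,\dots,\widehat{n_{i+1}},\dots,n_{d+1})\big\|,$$

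where a hat marks an omitted variable.

**Lemma 2.3** *Let $E,p,\tau$ be as in Lemma 2.2. Let $m:\mathbb N^d\to E$ take its values in a weakly compact set, and let $z=\operatorname{Lim}m$ in the weak topology. Then*

$$\operatorname{Lim}\|m-z\|\le\tau\Big(\sum_{i=1}^d\Delta_i(m)^p\Big)^{1/p}.$$

*Proof.* Choose $f:\mathbb N^d\to B_{E^*}$ with $\langle m-z,f\rangle=\|m-z\|$. Consider $2d$ variables $n_1,\dots,n_{2d}$. For $\theta\in\{-1,1\}^d$, let $\mathbf n^\theta$ be the $d$-tuple whose $i$th entry is $n_{2i-1}$ if $\theta_i=1$, and $n_{2i}$ otherwise.

In the expression $\langle m(\mathbf n^{-\theta})-z,\,f(\mathbf n^\theta)\rangle$, each variable occurs in only one argument. Each successive limit can therefore be moved into that argument, as a weak or a weak$^*$ limit. The first argument ends as $z-z$, so the iterated limit is zero. Hence, for every $\theta$,

$$\operatorname{Lim}\|m-z\|=\operatorname{Lim}\langle m(\mathbf n^\theta)-m(\mathbf n^{-\theta}),f(\mathbf n^\theta)\rangle\le\operatorname{Lim}\|m(\mathbf n^\theta)-m(\mathbf n^{-\theta})\|.$$

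Also $\operatorname{Lim}\|m(\mathbf n^\theta)-m(\mathbf n^{\theta^{(i)}})\|=\Delta_i(m)$. Apply Lemma 2.2 to $\theta\mapsto m(\mathbf n^\theta)$ and pass to the limit. ∎

**Definition 2.2** *The space $E$ has the weak betweenness property (WB) if the conditions*

$$u_n\rightharpoonup u,\qquad v_n\rightharpoonup-u,\qquad\|u_n\|+\|v_n\|-\|u_n+v_n\|\to0$$

*together imply $u=0$.*

In words, points that lie asymptotically between two sequences with a common weak limit cannot have a different weak limit.

Recall that $E$ satisfies *Opial's condition* if $x_n\rightharpoonup x\ne y$ implies $\liminf\|x_n-x\|<\liminf\|x_n-y\|$. It is *weakly uniformly convex* if $\|x_n\|=\|y_n\|=1$ and $\|x_n+y_n\|\to2$ imply $x_n-y_n\rightharpoonup0$.

**Lemma 2.4** *Opial's condition implies (WB), and so does weak uniform convexity.*

*Proof.* Let $u_n,v_n$ be as in Definition 2.2, and suppose $u\ne0$. Pass to a subsequence along which all the norms below converge. Put $\alpha=\lim\|u_n\|>0$ and $\beta=\lim\|v_n\|>0$.

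Under Opial's condition we get the contradiction

$$\alpha+\beta=\lim\|u_n+v_n\|\le\lim\|u_n-u\|+\lim\|v_n+u\|<\alpha+\beta .$$

For the second assertion, norming functionals $f_n$ of $u_n+v_n$ satisfy $f_n(u_n)\to\alpha$ and $f_n(v_n)\to\beta$. Hence the norm of $u_n/\|u_n\|+v_n/\|v_n\|$ tends to $2$. Weak uniform convexity gives $u/\alpha+u/\beta=0$, again a contradiction. ∎

Thus (WB) holds in uniformly convex spaces. It also holds in the spaces of Theorem 1.2, since they satisfy Opial's condition [20].

The last lemma is Bruck's argument [18], with an invariant subset carried along.

**Lemma 2.5** *Let $E$ have the weak fixed point property, let $C$ be weakly compact, and let $U:C\to C$ be nonexpansive. If $K\subset C$ is closed, convex and $U$-invariant, there is a nonexpansive retraction $r$ of $C$ onto $F(U)$ with $r(K)\subset K$.*

*Proof.* Let $\mathcal N$ consist of the nonexpansive self-mappings of $C$ that fix $F(U)$ pointwise and leave $K$ invariant. It contains $U$, is convex and closed under composition, and is compact for pointwise weak convergence.

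Write $f\preceq g$ if $\|fx-fy\|\le\|gx-gy\|$ for all $x,y\in C$. The sets $\{f\in\mathcal N:f\preceq g\}$ are closed, so Zorn's lemma gives an $r\in\mathcal N$ that is minimal for this preorder.

For $x\in C$, the set $\{f(rx):f\in\mathcal N\}$ is weakly compact, convex and $U$-invariant. It therefore contains a point $q=f(rx)$ of $F(U)$. Since $fr\preceq r$, minimality gives

$$\|rx-q\|=\|rx-rq\|=\|frx-frq\|=0 .$$

Thus $rx\in F(U)$. ∎

## 3 Main results

We first isolate the property of $T$ that the averaging argument needs.

**Definition 3.1** *A mapping $T:C\to C$ has property (R) if, for every $\varepsilon>0$, there are $\delta>0$ and a finite family $\mathcal W$ of nonexpansive self-mappings of $C$ such that:*

*(R1) for each $x\in C$, some $W\in\mathcal W$ satisfies $\rho(Wx)\le\varepsilon$;*

*(R2) if $\rho(x)\le\delta$, then $\|Wx-x\|\le\varepsilon$ for all $W\in\mathcal W$.*

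**Theorem 3.1** *Let $E$ have nontrivial type, let $C\subset E$ be nonempty, weakly compact and convex, and let $T:C\to C$ be continuous with property (R). Then $T$ has a fixed point. If $E$ also has (WB), then $I-T$ is demiclosed at zero.*

*Proof.* Let $p,\tau$ be as in Lemma 2.2, and let $\delta_n,\mathcal W_n$ correspond to $\varepsilon=1/n$ in Definition 3.1. The sets $A_\delta=\{x\in C:\rho(x)\le\delta\}$ are nonempty by (R1). Put

$$\gamma(u)=\sup_{\delta>0}\operatorname{dist}(u,A_\delta)\qquad(u\in C).$$

This function is $1$-Lipschitz and bounded by $1$. Since $T$ is continuous, $\gamma(u)=0$ implies $Tu=u$.

Let $\{x_n\}$ be any approximate fixed point sequence, and let $D$ be its diameter. After passing to a subsequence, we may assume $\rho(x_n)\le\delta_n$. The argument has five steps.

**Step 1.** *Construction of averages $m_d:\mathbb N^d\to C$ with $\operatorname{Lim}\rho(m_d)=0$.*

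Put $m_1(n)=x_n$. Suppose that $m_{d-1}$ has been constructed, and abbreviate

$$a=m_{d-1}(n_2,\dots,n_d),\qquad b=x_{n_1}.$$

Fix $n_1$. The family $\mathcal W_{n_1}$ is finite and $\mathcal U^{d-1}$ is an ultrafilter. By (R1), there is therefore a single $W=W_{d,n_1}\in\mathcal W_{n_1}$ for which

$$m_d(n_1,\dots,n_d):=W\Big(\frac{d-1}{d}\,a+\frac1d\,b\Big) \tag{4}$$

satisfies $\rho(m_d)\le1/n_1$ for almost all $(n_2,\dots,n_d)$. Hence $\operatorname{Lim}\rho(m_d)=0$.

For each $n_1$ we have $\rho(b)\le\delta_{n_1}$, and $\rho(a)\le\delta_{n_1}$ for almost all $(n_2,\dots,n_d)$. So (R2) gives $\operatorname{Lim}\|Wa-a\|=\operatorname{Lim}\|Wb-b\|=0$. As $W$ is nonexpansive,

$$\|m_d-a\|\le\frac1d\|a-b\|+o(1),\qquad\|m_d-b\|\le\frac{d-1}{d}\|a-b\|+o(1), \tag{5}$$

where $o(1)$ denotes a quantity with iterated limit zero.

**Step 2.** *The weak limit $z_d=\operatorname{Lim}m_d$ satisfies*

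$$\gamma(z_d)\le\operatorname{Lim}\|m_d-z_d\|\le2\tau d^{1/p-1}. \tag{6}$$

We show by induction that $\Delta_i(m_d)\le2/d$ for all $i$. This is clear for $d=1$. For $d\ge2$, the point $a$ does not depend on $n_1$, so (5) gives $\Delta_1(m_d)\le2/d$. If $i\ge2$, the two values being compared use the same $W$ and $b$ in (4). Therefore

$$\Delta_i(m_d)\le\frac{d-1}{d}\,\Delta_{i-1}(m_{d-1})\le\frac2d .$$

Lemma 2.3 now gives the second inequality in (6). The first holds because, for each $\delta>0$, almost all values of $m_d$ lie in $A_\delta$.

**Step 3.** *We have $\lim_{n,\mathcal U}\|z_d-x_n\|\le D+2\tau d^{1/p-1}$.*

By (4),

$$\|m_d-x_{n_{d+1}}\|\le\frac{d-1}{d}\|a-x_{n_{d+1}}\|+\frac Dd+\|Wx_{n_{d+1}}-x_{n_{d+1}}\|.$$

The last term has iterated limit zero by (R2). Induction gives $\operatorname{Lim}\|m_d-x_{n_{d+1}}\|\le D$, and (6) completes the step.

**Step 4.** *$T$ has a fixed point.*

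Suppose $u\in C$ and $\gamma(u)<s$. There is an approximate fixed point sequence within distance $s$ of $u$, and its diameter is at most $2s$. Apply Steps 1–3 to it, choosing $d$ with $2\tau d^{1/p-1}<s/2$. We obtain $z\in C$ with

$$\gamma(z)<s/2,\qquad\|z-u\|\le4s .$$

Start with $s=2$ and repeat. This produces a Cauchy sequence whose limit is a zero of $\gamma$, hence a fixed point.

**Step 5.** *If $E$ has (WB) and $x_n\rightharpoonup x$, then $Tx=x$.*

We claim that $z_d=x$ for every $d$. This is clear for $d=1$. Suppose $z_{d-1}=x$, and put $u=m_d-a$ and $v=b-m_d$. Along $\mathcal U^d$ we have

$$u\rightharpoonup z_d-x,\qquad v\rightharpoonup x-z_d,\qquad\|u\|+\|v\|-\|u+v\|\to0,$$

the last by (5). The countably many values of $u$ and $v$ lie in a weakly compact subset of a separable subspace, and such a set is weakly metrizable. The three limits therefore also hold along some sequence of $d$-tuples. Property (WB) gives $z_d=x$.

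Now (6) reads $\gamma(x)\le2\tau d^{1/p-1}$ for all $d$. Thus $\gamma(x)=0$. ∎

**Corollary 3.1** *Every Banach space of nontrivial type has the weak fixed point property.*

*Proof.* By (3), a nonexpansive mapping has property (R), with $\mathcal W=\{R_{1/\varepsilon}\}$ and $\delta=\varepsilon^2$. ∎

We come to the main theorem. It assumes uniform continuity of $T$ alone, with no common modulus of continuity for the iterates.

**Theorem 3.2** *Let $C$ be a nonempty bounded closed convex subset of a superreflexive Banach space $E$, and let $T:C\to C$ be a uniformly continuous asymptotic pseudocontraction.*

*(i) The mapping $T$ has a fixed point.*

*(ii) (Demiclosedness principle) If $E$ has (WB), then $I-T$ is demiclosed at zero. In particular, this holds if $E$ satisfies Opial's condition or is weakly uniformly convex.*

*Proof.* By Theorem 3.1, it suffices to prove property (R). Use the notation (1), and put

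$$\sigma_n(x)=\|x-S_nx\|,\qquad\omega(s)=\sup\{\|Tx-Ty\|:x,y\in C,\ \|x-y\|\le s\}.$$

We proceed in four steps.

**Step 1.** *Estimates for two consecutive iterates.*

We have $\|T^{n+1}x-Tx\|\le\omega(\sigma_n(x)+\varepsilon_n)$. The points $S_{n+1}x$ and $S_nTx$ lie within $\varepsilon_{n+1}$ and $\varepsilon_n$, respectively, of $T^{n+1}x$. Consequently

$$\max\{\|S_{n+1}x-Tx\|,\ \sigma_n(Tx)\}\le\varepsilon_n+\varepsilon_{n+1}+\omega(\sigma_n(x)+\varepsilon_n). \tag{7}$$

For $t\in[0,1]$ and $\lambda>0$, let $y=R_n^{t,\lambda}x$ be the solution in $C$ of

$$y+t(y-S_{n+1}y)+\lambda(y-S_ny)=x. \tag{8}$$

This is the resolvent of $(tS_{n+1}+\lambda S_n)/(t+\lambda)$ with parameter $t+\lambda$. By Lemma 2.1 it is well defined and nonexpansive, and

$$\|y-x\|\le t\sigma_{n+1}(x)+\lambda\sigma_n(x). \tag{9}$$

Equation (8) gives $\sigma_n(y)\le2/\lambda$. Applying (2) to $S_n$, we also get

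$$\|y-z\|\le\|x+t(S_{n+1}y-y)-z\|+\lambda\sigma_n(z)\qquad(z\in C). \tag{10}$$

**Step 2.** *A countable supply of nonexpansive mappings.*

Call a sequence $W=(W_n)$ of self-mappings of $C$ a *word* if it is obtained from the identity and the sequences $(R_n^{t,\lambda})_n$, with $t,\lambda$ rational, by finitely many termwise compositions and rational convex combinations. There are countably many words, and all their terms are nonexpansive. Each word has a constant $c_W$, independent of $n$, such that

$$\|W_nx-x\|\le c_W\big(\sigma_n(x)+\sigma_{n+1}(x)\big)\qquad(x\in C). \tag{11}$$

This follows from (9) by induction, using $\|fgx-x\|\le\|gx-x\|+\|fx-x\|$ for nonexpansive $f$.

**Step 3.** *For every sequence $\{u_n\}$ in $C$ and every $\varepsilon>0$, some word satisfies $\lim_{\mathcal U}\rho(W_nu_n)<\varepsilon$.*

All limits in this step are taken along $\mathcal U$. Let $\tilde E$ be the ultrapower of $E$, and let $\tilde C$ be the set of classes $[v_n]$ with $v_n\in C$. Since $\tilde E$ is superreflexive, the closed convex set $\tilde C$ is weakly compact, and Corollary 3.1 applies to $\tilde E$.

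The sequences $(R_n^{t,\lambda})_n$ induce nonexpansive mappings $\tilde R^{t,\lambda}$ of $\tilde C$. Let $K$ be the norm closure of $\{[W_nu_n]:W\text{ a word}\}$. It is convex, and it is invariant under $\tilde R^{t,\lambda}$ for rational $t,\lambda$.

Put $F_0=F(\tilde R^{0,1})$. A point belongs to $F_0$ exactly when it has a representative $(v_n)$ in $C$ with $\lim\sigma_n(v_n)=0$. Indeed, sufficiency follows from (9). For necessity, replace a representative $(v_n')$ by $v_n=R_n^{0,1}v_n'$, for which $\sigma_n(v_n)=\|v_n-v_n'\|$.

Lemma 2.5 gives a nonexpansive retraction $r:\tilde C\to F_0$ with $r(K)\subset K$. Choose rational $t\in(0,1]$ and $\lambda>0$ such that

$$\omega(3/\lambda)+\omega(2t)+t<\varepsilon .$$

By Corollary 3.1, the mapping $\tilde R^{t,\lambda}\circ r$ has a fixed point $y\in K$. Write $v=ry=[v_n]\in K\cap F_0$, with $\lim\sigma_n(v_n)=0$. Then $y=[y_n]$, where $y_n=R_n^{t,\lambda}v_n$.

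By (7), $\lim\sigma_n(Tv_n)=0$, so $w=[Tv_n]$ belongs to $F_0$. Taking $z=v_n$ in (10) gives $\|y-v\|\le t$. Taking $z=Tv_n$ gives

$$\begin{aligned}
\|v-w\|=\|ry-rw\|\le\|y-w\|
&\le\lim\|v_n+t(S_{n+1}y_n-y_n)-Tv_n\|\\
&\le(1-t)\|v-w\|+t\lim\|S_{n+1}y_n-Tv_n\|+t\|y-v\|.
\end{aligned}$$

Cancel $(1-t)\|v-w\|$ and divide by $t$. Using (7) and $\sigma_n(y_n)\le2/\lambda$, we obtain

$$\lim\rho(v_n)=\|v-w\|\le\lim\|S_{n+1}y_n-Ty_n\|+\lim\|Ty_n-Tv_n\|+t\le\omega(3/\lambda)+\omega(2t)+t<\varepsilon .$$

Since $T$ is uniformly continuous, $[x_n]\mapsto\lim\rho(x_n)$ is a well-defined continuous function on $\tilde C$. The assertion follows because $v\in K$.

**Step 4.** *$T$ has property (R).*

Fix $\varepsilon>0$ and enumerate the words as $W^1,W^2,\dots$. We claim that, for some $M$, infinitely many $n$ satisfy

$$\min_{i\le M}\rho(W^i_nu)<\varepsilon\quad\text{for all }u\in C. \tag{12}$$

Otherwise there are integers $N_1<N_2<\cdots$ such that (12) fails for $M$ whenever $n\ge N_M$. For $N_M\le n<N_{M+1}$, let $u_n$ witness this failure. Then, for each $i$, we have $\rho(W_n^iu_n)\ge\varepsilon$ for all large $n$. This contradicts Step 3.

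Fix such an $M$, and choose $n$ satisfying (12) with $c_{W^i}(\varepsilon_n+\varepsilon_{n+1})\le\varepsilon/2$ for all $i\le M$. The family $\mathcal W=\{W^1_n,\dots,W^M_n\}$ satisfies (R1).

Each iterate of $T$ is uniformly continuous, and

$$\|x-T^lx\|\le\sum_{i=0}^{l-1}\|T^ix-T^i(Tx)\|. \tag{13}$$

Hence $\|x-T^nx\|$ and $\|x-T^{n+1}x\|$ tend to zero uniformly as $\rho(x)\to0$. Since $\sigma_l(x)\le\varepsilon_l+\|x-T^lx\|$, inequality (11) gives (R2) for small $\delta$. ∎

**Remark 3.1** *Part (i) applies to every equivalent norm on a Hilbert space or on $L^p$, $1<p<\infty$. Part (ii) applies to all these $L^p$ spaces with their usual norms. It does not contain all of Theorem 1.2, which allows some spaces that are not superreflexive. We do not know whether (i) holds in every reflexive space.*

For asymptotically nonexpansive mappings, a random choice of exponents replaces the ultrapower, and superreflexivity is not needed.

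**Theorem 3.3** *Let $C$ be a nonempty bounded closed convex subset of a space $E$ of nontrivial type, and let $T:C\to C$ be asymptotically nonexpansive. Then $\inf_C\|x-Tx\|=0$. If $C$ is weakly compact, then:*

*(i) $T$ has a fixed point;*

*(ii) $I-T$ is demiclosed at zero, provided that $E$ has (WB).*

*Proof.* All assertions follow once we prove property (R). Fix $\varepsilon>0$ and choose $d$ with $6\tau d^{1/p-1}\le\varepsilon/2$. Then choose $N$ so large that $\eta=\sup_{n\ge N}\varepsilon_n$ satisfies

$$6\eta\le1/d,\qquad d\eta\le\varepsilon/2,\qquad d/N+(k_1+1)\eta\le\varepsilon/2 .$$

The mappings $S_n$ in (1) are nonexpansive. Comparison with the iterates of $T$ shows that, for $a,b\ge N$ and $x\in C$,

$$\|S_aS_bx-S_{a+b}x\|\le3\eta,\qquad\|TS_ax-S_{a+1}x\|\le(k_1+1)\eta. \tag{14}$$

**Step 1.** *Nonlinear averages of an orbit.*

Call $\mathbf n=(n_1,\dots,n_l)$ *separated* if $n_1\ge N$ and $n_{i+1}-n_i\ge N$ for all $i<l$. For separated tuples, define nonexpansive mappings by $V_{(n)}=S_n$ and

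$$V_{(n_1,\dots,n_l)}u=S_{n_1}\Big(\frac1l\,u+\frac{l-1}{l}\,V_{(n_2-n_1,\dots,n_l-n_1)}u\Big).$$

Thus $V_{\mathbf n}$ is $S_{n_1}$ composed with a mapping that depends only on the differences $n_i-n_1$. Write $\mathbf n+1$ for the tuple with all entries increased by one. From (14),

$$\|V_{(n_1,\dots,n_l)}u-V_{(n_2,\dots,n_l)}u\|\le\frac1l+3\eta\quad(l\ge2),\qquad\|TV_{\mathbf n}u-V_{\mathbf n+1}u\|\le(k_1+1)\eta. \tag{15}$$

If two separated $l$-tuples differ in one entry, the corresponding values at $u$ are at distance at most $2/l+6\eta$. This is trivial for $l=1$. For the first entry it follows from (15). For a later entry it follows by induction, because of the factor $(l-1)/l$.

**Step 2.** *Proof of (R1).*

Let $\Omega=\prod_{i=1}^d\{2iN+1,\dots,2iN+N\}$. All its elements are separated. Put $\mathcal W=\{V_{\mathbf n}:\mathbf n\in\Omega\}$.

Fix $u\in C$, and let $\mathbf n,\mathbf n'$ be independent and uniformly distributed on $\Omega$. For $\theta\in\{-1,1\}^d$, let $\mathbf n^\theta$ take its $i$th entry from $\mathbf n$ if $\theta_i=1$, and from $\mathbf n'$ otherwise. The pair $(\mathbf n^\theta,\mathbf n^{-\theta})$ has the same law as $(\mathbf n,\mathbf n')$. By Step 1, changing one sign moves $V_{\mathbf n^\theta}u$ by at most $3/d$. Lemma 2.2 and Jensen's inequality give

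$$\mathbb E\|V_{\mathbf n}u-V_{\mathbf n'}u\|\le3\tau d^{1/p-1}.$$

The laws of $\mathbf n+1$ and $\mathbf n$ are at total variation distance at most $d/N$. Hence

$$\mathbb E\|V_{\mathbf n+1}u-V_{\mathbf n'}u\|\le3\tau d^{1/p-1}+d/N .$$

Together with (15), these estimates yield

$$\mathbb E\,\rho(V_{\mathbf n}u)\le6\tau d^{1/p-1}+d/N+(k_1+1)\eta\le\varepsilon .$$

So some member of $\mathcal W$ satisfies (R1) at $u$.

**Step 3.** *Proof of (R2).*

Put $n_0=0$. Induction on the length of the tuple gives

$$\|V_{\mathbf n}x-x\|\le\sum_{i=1}^d\|S_{n_i-n_{i-1}}x-x\|\le d\eta+\sum_{i=1}^d\|T^{n_i-n_{i-1}}x-x\|.$$

Since $\Omega$ is finite, (13) shows that the last sum is at most $\varepsilon/2$ for all $\mathbf n\in\Omega$ once $\rho(x)$ is small enough. ∎

Among conditions that pass to finitely representable spaces, the hypotheses on $E$ in the two existence theorems are the weakest possible.

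**Corollary 3.2** *Let $E$ be a Banach space.*

*(i) $E$ has nontrivial type if and only if every space finitely representable in $E$ has the weak fixed point property. The same is true for the weak fixed point property for asymptotically nonexpansive mappings.*

*(ii) $E$ is superreflexive if and only if, in every space finitely representable in $E$, all uniformly continuous asymptotic pseudocontractions of nonempty bounded closed convex sets have fixed points.*

*Proof.* Nontrivial type and superreflexivity pass to finitely representable spaces, so Theorems 3.2 and 3.3 give the forward implications.

If $E$ does not have nontrivial type, then $\ell_1$, and hence $L^1[0,1]$, is finitely representable in $E$. The latter space fails the weak fixed point property by Alspach's example [21]. For (ii), van Dulst and Pach [22] proved that $E$ is superreflexive if every space finitely representable in it has the fixed point property for nonexpansive mappings of bounded closed convex sets. ∎

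We next approximate the fixed point considered in [2]. Let $E$ be reflexive, smooth and strictly convex, and put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$. The *generalized projection* $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on a nonempty closed convex set $K$. The convex hulls used below follow Matsushita and Takahashi [23]; see also [24].

**Theorem 3.4** *Let $E$ be superreflexive, smooth and strictly convex, with (WB) and the Kadec–Klee property; every smooth uniformly convex space qualifies. Let $C$ and $T$ be as in Theorem 3.2. Given $x\in E$ and positive numbers $t_n\downarrow0$, put*

$$C_n=\overline{\operatorname{co}}\{z\in C:\|z-Tz\|\le t_n\},\qquad x_n=\Pi_{C_n}x .$$

*Then $F(T)$ is nonempty, closed and convex, and $x_n\to\Pi_{F(T)}x$ in norm.*

*Proof.* **Step 1.** *$F(T)$ is nonempty, closed and convex.*

Only convexity needs proof. Let $y$ be the midpoint of $a,b\in F(T)$. Property (R) provides nonexpansive mappings $W_n$ with $\rho(W_ny)\to0$, $W_na\to a$ and $W_nb\to b$. A weak subsequential limit of $\{W_ny\}$ lies in $F(T)$ by Theorem 3.2. It is within $\|a-b\|/2$ of both $a$ and $b$, so it equals $y$ by strict convexity. Thus the closed set $F(T)$ is convex.

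**Step 2.** *$\bigcap_nC_n=F(T)$.*

Let $z\in\bigcap_nC_n$ and $f\in E^*$. Choose $y_n\in C$ with $\rho(y_n)\le t_n$ and $f(y_n)\ge f(z)-1/n$. A weak subsequential limit $y$ lies in $F(T)$ and satisfies $f(y)\ge f(z)$. By separation, $z\in F(T)$. The reverse inclusion is clear.

**Step 3.** *$x_n\to w:=\Pi_{F(T)}x$.*

We have $\phi(x_n,x)\le\phi(w,x)$ for all $n$. Suppose $x_{n_i}\rightharpoonup v$. Then $v\in F(T)$ by Step 2, and

$$\phi(v,x)\le\liminf\phi(x_{n_i},x)\le\limsup\phi(x_{n_i},x)\le\phi(w,x).$$

Therefore $v=w$ and $\|x_{n_i}\|\to\|w\|$. The Kadec–Klee property gives $x_{n_i}\to w$. Every subsequence of $\{x_n\}$ has a weakly convergent subsequence, so the whole sequence converges to $w$. ∎

**Remark 3.2** *Demiclosedness does require a condition on the norm.* In the superreflexive space $\ell_2\oplus_\infty\mathbb R$, the mapping $T(u,s)=(u,\|u\|_2)$ is nonexpansive on $B_{\ell_2}\times[0,1]$. Its fixed points $(e_n,1)$ converge weakly to $(0,1)$, which is not fixed.

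**Remark 3.3** *Opial's condition alone gives demiclosedness for nonexpansive mappings of bounded closed convex sets, but not for asymptotically nonexpansive ones.* To see this, give $c_0$ the equivalent norm

$$|y|=\|y\|_\infty+q(y),\qquad q(y)=\sum_{i\ge1}2^{-i}|y_i-y_{i+1}|.$$

If $y^n\rightharpoonup0$ and $y\ne0$, then $q(y^n)\to0$, $q(y^n-y)\to q(y)>0$, and $\liminf\|y^n-y\|_\infty\ge\liminf\|y^n\|_\infty$. So Opial's condition holds.

On $C=\{y\in c_0:0\le y_i\le1\}$, consider the classical mapping $Ty=(1-\|y\|_\infty,y_1,y_2,\dots)$. It is nonexpansive for $\|\cdot\|_\infty$. The value $\|T^ny\|_\infty$ is the same for all $n\ge1$, so the first $n-1$ coordinates of $T^ny$ coincide. It follows that

$$|T^ny-T^ny'|\le(1+2^{3-n})|y-y'| .$$

The vectors given by $y^n_i=\max\{0,\,1-|i-2n|/n\}$ form a weakly null approximate fixed point sequence, whereas $T0\ne0$. Here $C$ is not weakly compact, and the space does not have nontrivial type.

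## References

1. Zhou, HY: Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces. Nonlinear Anal. **70**, 3140–3145 (2009)
2. Wang, YH, Xia, YH: Strong convergence for asymptotically pseudocontractions with the demiclosedness principle in Banach spaces. Fixed Point Theory Appl. (2012)
3. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc Am Math Soc. **35**, 171–174 (1972)
4. Schu, J: Iterative construction of fixed points of asymptotically nonexpansive mappings. J Math Anal Appl. **158**, 407–413 (1991)
5. Browder, FE: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull Am Math Soc. **74**, 660–665 (1968)
6. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc. **73**, 591–597 (1967)
7. Xu, HK: Existence and convergence for fixed points of mappings of asymptotically nonexpansive type. Nonlinear Anal. **16**, 1139–1146 (1991)
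8. Lin, PK, Tan, KK, Xu, HK: Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings. Nonlinear Anal. **24**, 929–946 (1995)
9. García-Falset, J, Sims, B, Smyth, MA: The demiclosedness principle for mappings of asymptotically nonexpansive type. Houston J Math. **22**, 101–108 (1996)
10. OpenAI: Fixed points of nonexpansive maps in reflexive Banach spaces. Preprint, github.com/openai/math (2026)
11. Tanaka, R: Reading OpenAI's fixed-point argument in reflexive Banach spaces: ordered trees, finite switching, and an RNP extension. Expository note (2026), as quoted in [12]
12. Barroso, CS: Every Banach space isomorphic to $c_0$ has the weak fixed point property. arXiv:2612.09234 (2026)
13. Wiśnicki, A: The super fixed point property for asymptotically nonexpansive mappings. Fund Math. **217**, 265–277 (2012)
14. Pisier, G: Martingales in Banach Spaces. Cambridge University Press, Cambridge (2016)
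15. Kalton, NJ, Randrianarivony, NL: The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$. Math Ann. **341**, 223–237 (2008)
16. Kalton, NJ: Coarse and uniform embeddings into reflexive spaces. Q J Math. **58**, 393–414 (2007)
17. Ivanisvili, P, van Handel, R, Volberg, A: Rademacher type and Enflo type coincide. Ann Math. **192**, 665–678 (2020)
18. Bruck, RE: Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans Am Math Soc. **179**, 251–262 (1973)
19. Deimling, K: Zeros of accretive operators. Manuscripta Math. **13**, 365–374 (1974)
20. Gossez, JP, Lami Dozo, E: Some geometric properties related to the fixed point theory for nonexpansive mappings. Pac J Math. **40**, 565–573 (1972)
21. Alspach, DE: A fixed point free nonexpansive map. Proc Am Math Soc. **82**, 423–424 (1981)
22. van Dulst, D, Pach, AJ: On flatness and some ergodic super-properties of Banach spaces. Indag Math. **43**, 153–164 (1981)
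23. Matsushita, S, Takahashi, W: Approximating fixed points of nonexpansive mappings in a Banach space by metric projections. Appl Math Comput. **196**, 422–425 (2008)
24. Dehghan, H: Approximating fixed points of asymptotically nonexpansive mappings in Banach spaces by metric projections. arXiv:1111.7107 (2011)
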